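# The Time Needed to Compete with the Optimal Twice Differentiable Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanli, Sayin and Kozat introduced a deterministic sequential regressor that competes with twice differentiable functions of $p$ variables and, for evenly spread inputs, takes $O(\log n)$ time per sample. We determine how far the regret and the time can be lowered together. Suppose a deterministic regressor reads $k$ memory cells per prediction and writes $B$ bits per sample, both on average. We prove that, up to logarithmic factors, its worst-case regret is at least
$$
n\,(nB)^{-4/(4+p_k)},\qquad p_k=p+\frac{p}{1+(4/p)+\dots+(4/p)^{k-1}}.
$$
We also construct regressors that attain the larger of this bound and the minimax regret, up to logarithmic factors. The lower bound uses no hardness conjecture and no assumption on the form of the regressor. It follows that the optimal deterministic time per sample for nearly minimax regret is $\Theta(\log\log n)$ for $p\ne4$ and $\Theta(\log n/\log\log n)$ for $p=4$.

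## I. Introduction

We study the running time of sequential nonlinear regression on individual sequences. A regressor sees a vector $x_t$, predicts a number $d_t$, and pays the squared error. After $n$ samples it is compared with the best twice differentiable function chosen in hindsight.

Vanli, Sayin and Kozat [1] treat this problem with an incremental decision tree that has a linear model at every node. Each prediction combines the models on one root-to-leaf path. This takes $O(\log n)$ amortized time when the depth is capped, as they propose for evenly spread inputs. Their regret bound is $o(n)$, and optimizing the number of leaves in their Remark 1 gives $n^{p/(p+2)}$ up to logarithms. We ask whether a whole path has to be read, and what regret is possible when only a few nodes are read.

The regret without a time limit is now well understood. Rakhlin and Sridharan [2] found the minimax rates, which here are $n^{p/(p+4)}$ for $p\le4$ and $n^{1-2/p}$ for $p\ge4$, up to logarithms. Gaillard and Gerchinovitz [3] and Cesa-Bianchi et al. [4] turned chaining into polynomial time algorithms. The closest algorithms to ours are those of Liautaud, Gaillard and Wintenberger [5], [6], which also adapt to unknown smoothness. Their chaining tree visits $\Theta(\log n)$ nodes per sample and is optimal for general convex losses. The version in [5] that attains the faster square loss rates spends order $\sqrt n\log^2n$ time per sample. The wavelet method of [6] extends the approach to higher smoothness.

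Known resource lower bounds for regret minimization are of a different kind. They concern, for example, algorithms with optimization oracles [7] or the total memory needed for prediction with experts [8], [9]. We know of no earlier lower bound on the time per sample for the present problem. We prove one in the cell probe model [10], which charges only for memory accesses, using the chronogram method of Fredman and Saks [11].

That method applies to queries whose correct answers keep receiving new information. A regret guarantee prescribes no individual prediction, and its comparator is one fixed function. Our main step is a reduction that bridges this gap. It forces a deterministic regressor with small regret to reproduce a randomly changing sum over scales. The reduction uses a perturbed form of an observation of Gofer and Mansour [12], namely that regularized leader algorithms have nonnegative regret on every sequence of linear losses.

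The paper makes three contributions: *i)* a regret lower bound for every deterministic regressor in terms of its reads and writes; *ii)* regressors that match it up to logarithmic factors along the whole tradeoff; and *iii)* the optimal time per sample for nearly minimax regret in every dimension. In particular, the logarithmic time of [1] can be reduced exponentially when $p\ne4$. When $p=4$, nearly minimax regret allows a saving of only a factor $\log\log n$.

Section II defines the model, Section III states the results, and Section IV proves them. Section V lists some exponents and Section VI concludes.

## II. Problem Description

In round $t=1,\dots,n$ the regressor receives $x_t\in[0,1)^p$, outputs $\hat d_t\in\mathbb R$, and then receives $d_t\in[-1,1]$. Let $\mathcal F$ be the set of $C^2$ functions on the unit cube whose partial derivatives of orders $0$, $1$ and $2$ are at most $1$ in absolute value. The regret is
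$$
R_n=\sum_{t=1}^n(d_t-\hat d_t)^2-\inf_{f\in\mathcal F}\sum_{t=1}^n\big(d_t-f(x_t)\big)^2 .
$$
In [1] only the second derivatives are constrained. Our lower bounds remain valid for that larger class, while our upper bounds are for $\mathcal F$.

Throughout, $p$ is fixed, $n$ is sufficiently large in terms of $p$, and $\log$ has base $2$. Constants, including $c$ and $C$, depend only on $p$ unless stated otherwise.

A regressor has a memory of $2^w$ cells of $w$ bits each, and a register of at most $n^{1/7}$ bits. Their initial contents are fixed, and nothing else is kept between rounds. The regressor knows $n$ and $t$ and uses the register at no cost. A round has two phases.

1. *Prediction.* Given $x_t$, the regressor reads cells and outputs $\hat d_t$. Each address may depend on the contents already read.
2. *Update.* Given also $d_t$, it may inspect the whole memory at no cost. It then changes the register and writes some cells. Each write counts as $2w$ bits, for the address and the content.

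All rules are deterministic and Borel measurable, and computation is free.

**Definition.** Let $k\ge1$ be an integer and $B\ge1$. A *$(k,B)$-regressor* is one that, on every sequence of length $n$, reads at most $kn$ cells in its prediction phases and writes at most $Bn$ bits.

Consider any deterministic program on a word RAM, that is, a random access machine with words of $\Theta(\log n)$ bits and unit cost arithmetic. If its amortized time per sample is $\tau$, it is a $(\lceil\tau\rceil,O(\tau\log n))$-regressor. The definition thus covers finite precision implementations of trees, kernel methods and neural networks.

## III. The Tradeoff Between Regret and Time

Put $q=4/p$, $G_0=0$ and $G_k=1+q+\dots+q^{k-1}$. Define
$$
p_k=p\Big(1+\frac1{G_k}\Big),\qquad \rho_k=\frac4{4+p_k},\qquad \rho_*=\min\Big\{\frac{q}{1+q},\frac q2\Big\}.
$$
The sequence $\rho_k$ increases strictly to $\rho_*$, and $n^{1-\rho_*}$ is the minimax rate.

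**Theorem 1.** *For every $(k,B)$-regressor, with any cell size, there is a sequence on which*
$$
R_n\ \ge\ \max\left\{\frac{n\,(nB)^{-\rho_k}}{(\log n)^{18p+33}},\ c\,n^{1-\rho_*}\right\}.
$$

The second term is the known minimax bound. The first shows that every deterministic constant time regressor misses the minimax rate by a power of $n$. The next theorem shows that the exponent is exact.

**Theorem 2.** *With cells of $\lceil C\log n\rceil$ bits, the following hold for every $k\ge1$.*

*(a) There is a regressor that reads and rewrites at most $k$ cells per round, takes $O(k)$ time per round on a word RAM, and on every sequence satisfies*
$$
R_n\le C\,n^{1-\rho_k}\log n .
$$

*(b) For every $B\ge C\log^2n$ there is a $(k,B)$-regressor that on every sequence satisfies*
$$
R_n=O\big(n\,(nB)^{-\rho_k}\log^3n+n^{1-\rho_*}\log n\big).
$$

Together the theorems determine the cost of nearly minimax regret.

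**Corollary 1.** *Fix $\nu\ge2$. The least $k$ for which some $(k,\log^\nu n)$-regressor guarantees $R_n\le n^{1-\rho_*}\log^\nu n$ is*
$$
\frac{\log\log n-\log\log\log n}{|\log(4/p)|}+O(1)\quad\text{if }p\ne4,\qquad\quad \Theta\Big(\frac{\log n}{\log\log n}\Big)\quad\text{if }p=4 .
$$
*The least amortized time per sample in which a deterministic word RAM guarantees this regret is $\Theta(\log\log n)$ if $p\ne4$ and $\Theta(\log n/\log\log n)$ if $p=4$. The implied constants may depend on $\nu$.*

## IV. Constructions and Proofs of the Theorems

### A. Notation and Preliminary Bounds

A *cube of depth $j$* is one of the $N=2^{pj}$ half-open dyadic subcubes of $[0,1)^p$ of side $2^{-j}$. Note that $4^j=N^{q/2}$. We write $c_Q$ for the lower corner of a cube $Q$.

Let $\phi(\zeta)=\prod_{l=1}^p\zeta_l^3(1-\zeta_l)^3$ on the unit cube, and $\phi=0$ elsewhere. This function is $C^2$, and its partial derivatives of order at most two are bounded by $1$. For $Q$ of depth $j$, put $\phi_Q(x)=\phi(2^j(x-c_Q))$. Then $0\le\phi_Q\le1$, $\phi_Q$ vanishes outside $Q$, and its partial derivatives of order at most two are bounded by $N^{q/2}$.

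One family of scales serves for both theorems.

**Lemma 1.** *Let $W\ge n$ and $r=W^{-\rho_k}$, and suppose $r\ge n^{-\rho_*}$. Define $M_i=r^{-(1+G_i/G_k)/q}$ for $0\le i\le k+1$. Then*
$$
n^{1/6}\le M_0=r^{-1/q}\le nr,\qquad M_k=r^{-2/q}\le n,\qquad M_{k+1}=W, \tag{1}
$$
$$
N^{1-q}\le nr^2\qquad\text{for } M_0\le N\le M_k, \tag{2}
$$
$$
M_{i+1}=r^2WM_i^{\,q}\ \ge\ (W/n)\,M_i\qquad\text{for } 0\le i\le k. \tag{3}
$$

*Proof.* The two upper bounds in (1) restate $r\ge n^{-\rho_*}$. The lower bound follows from $\rho_k/q\ge p/(4+2p)\ge1/6$. The upper bounds give (2) at both endpoints, and $N^{1-q}$ is monotone.

Since $G_{i+1}=1+qG_i$, the logarithm of $M_{i+1}/M_i^q$ to base $1/r$ is $(1+1/G_k)/q-1=1/\rho_k-2$. This is the equality in (3), and $i=k$ gives $M_{k+1}=W$. The inequality in (3) follows from (2). $\square$

Let $J_i$ be the least depth with at least $M_i$ cubes, and let $N_i=2^{pJ_i}$. Thus $M_i\le N_i<2^pM_i$.

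Expanding the squares and dropping $\hat d_t^{\,2}$ gives, for every $f\in\mathcal F$,
$$
R_n\ge 2\sum_{t=1}^n d_t\big(f(x_t)-\hat d_t\big)-n\|f\|_\infty^2. \tag{4}
$$
For completeness we derive the standard minimax lower bound (cf. [2]).

**Lemma 2.** *Every regressor has $R_n\ge c\,n^{1-\rho_*}$ on some sequence.*

*Proof.* Choose a depth with $N\le n$ cubes, where $N=\Theta(n^{1/(1+q)})$ if $p\le4$ and $N=\Theta(n)$ otherwise. Let $x_t$ cycle through the centers of these cubes, and let the $d_t$ be independent uniform signs. Each center occurs at least $n/(2N)$ times. By Khintchine's inequality, the sum $S_Q$ of its labels satisfies $\mathbb E|S_Q|\ge\frac12\sqrt{n/N}$.

Let $a=c'N^{-q/2}$ with $c'\le64^{-p}$. A combination of the $\phi_Q$ belongs to $\mathcal F$ and equals $a\,\mathrm{sign}(S_Q)$ at the center of each $Q$. By (4), $\mathbb ER_n\ge a\sqrt{nN}-na^2$. This is at least $c\,n^{1-\rho_*}$ when $c'$ is small enough. $\square$

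### B. Outline of the Lower Bound

The adversary runs its own predictor $F_t$, a sum of bumps on $k+1$ levels. It chooses $d_t$ to be the sign of $F_t(x_t)-\hat d_t$, so the sum in (4) becomes
$$
\sum_t\big|F_t(x_t)-\hat d_t\big|+\sum_t d_t\big(f(x_t)-F_t(x_t)\big). \tag{5}
$$
The coefficients of $F_t$ follow a delayed gradient rule. This makes the second sum almost nonnegative for a suitable fixed $f$. A regressor with small regret must therefore stay close to $F_t$.

Each level of $F_t$ also receives fresh noise at regular intervals, with coarse levels refreshed more often. We show that matching the noise of a level requires reading a cell from a time window belonging to that level. There are $k+1$ disjoint windows, so $k$ reads are too few.

### C. Proof of Theorem 1 and Construction of the Sequence

Put
$$
\epsilon=(\log n)^{-3},\qquad W=nB\epsilon^{-4},\qquad r=W^{-\rho_k}\ge\epsilon^4(nB)^{-\rho_k}.
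$$
Lemma 2 gives the second term of the theorem. If $r<n^{-\rho_*}$, it gives the first term as well. So assume $r\ge n^{-\rho_*}$ and use the scales of Lemma 1. By (3),
$$
M_{i-1}\le\epsilon^4M_i\qquad(1\le i\le k+1). \tag{6}
$$
In particular $2^k\le M_k/M_0\le\sqrt n$, so $L:=k+1\le\log n$.

**Parameters.** For $i=0,\dots,k$, *level $i$* consists of the $N_i$ cubes of depth $J_i$. Set
$$
\kappa=\epsilon^{3p+4},\qquad a_i=\kappa M_i^{-q/2},\qquad \sigma=\epsilon\kappa r,\qquad \gamma=\epsilon^{3p+1}\sigma=\epsilon^{6p+6}r,\qquad \eta_i=\frac{N_ia_i^2}{n\gamma}.
$$
Here $a_i$ is an amplitude, $\sigma$ is the noise size, $\gamma$ is an accuracy, and $\eta_i$ is a step size. We have $a_0=\kappa\sqrt r$ and $\sigma=\epsilon a_k\le a_i$.

Let $T_i$ be the least power of two that is at least $nM_{i+1}/W$. The latter number is at least $1$ by (3), so $T_i\le2nM_{i+1}/W$. Divide the rounds into consecutive *level-$i$ epochs* of length $T_i$, the last possibly shorter. Every level-$(i-1)$ epoch lies within one level-$i$ epoch. The number $E_i$ of level-$i$ epochs is at most $2W/M_{i+1}=2r^{-2}M_i^{-q}$. Hence
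$$
E_i\sigma^2\le2\epsilon^2a_i^2. \tag{7}
$$

**The sequence.** Each cube $Q$ of level $i$ has a state $z_Q\in[-a_i,a_i]$, initially $0$. The cube is *active* while $|z_Q|<a_i$ and *retired* afterwards. Round $t$ proceeds as follows.

1. For each level whose epoch begins in round $t$, every active cube of that level draws an independent $\xi_Q$, uniform on $[-\sigma,\sigma]$, and sets $\theta_Q=z_Q+\xi_Q$. Every retired cube of that level sets $\theta_Q=2z_Q$.
2. Let $F_t=\sum_Q\theta_Q\phi_Q$, summed over all levels. Draw $x_t$ uniformly from $[0,1)^p$, independently of everything so far.
3. Compute the regressor's output $\hat d_t$. Set $d_t=1$ if $F_t(x_t)\ge\hat d_t$, and $d_t=-1$ otherwise.
4. For each level $i$ whose epoch ends in round $t$, every active cube of that level replaces $z_Q$ by the point of $[-a_i,a_i]$ nearest to $z_Q+\eta_i\Delta_Q$. Here $\Delta_Q$ is the sum of $d_s\phi_Q(x_s)$ over the rounds $s$ of that epoch.

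The regressor is deterministic, so each outcome is a fixed sequence on which it makes these same predictions. It suffices to bound $\mathbb ER_n$ from below.

Let $z_Q^*$ be the final state of $Q$, and let $\pi_i$ be the final fraction of retired cubes at level $i$. Let $Z$ be the number of rounds with $|F_t(x_t)-\hat d_t|>\gamma$.

**Lemma 3.** *For every outcome,*
$$
R_n\ \ge\ 2\gamma\Big(Z+n\sum_{i=0}^k\pi_i\Big)-3\epsilon\gamma n .
$$

*Proof.* Take $f=\sum_Q2z_Q^*\phi_Q$. Cubes of one level are disjoint, so the partial derivatives of $f$ of order at most two are bounded by $\sum_i2a_iN_i^{q/2}\le8L\kappa\le1$. Thus $f\in\mathcal F$. Also
$$
\|f\|_\infty^2\le4L^2\kappa^2r\le\kappa^2r/\epsilon=\epsilon\gamma. \tag{8}
$$

Fix a cube of level $i$. Drop the subscript $Q$ and index its variables by the epoch $e$, with $z_e$ the state after epoch $e$. Its contribution to the second sum in (5) is
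$$
\Gamma=\sum_e(2z^*-\theta_e)\Delta_e .
$$
Epochs that the cube begins retired contribute zero. For the other epochs put $y_e=z_e-z_{e-1}$.

We have $\eta_i\Delta_e=y_e$, except possibly in the epoch in which the cube retires. In that epoch, $\eta_i\Delta_e-y_e$ is zero or has the sign of $z^*$. The same holds for $2z^*-\theta_e$, because $|\theta_e|\le a_i+\sigma\le2|z^*|$. Summing over the active epochs therefore gives
$$
\begin{aligned}
\eta_i\Gamma&\ge\sum_e(2z^*-z_{e-1}-\xi_e)\,y_e\\
&=\tfrac32(z^*)^2+\sum_e\big(\tfrac12y_e^2-\xi_ey_e\big)\\
&\ge\tfrac32(z^*)^2-\tfrac12E_i\sigma^2\ \ge\ (z^*)^2-\epsilon^2a_i^2 .
\end{aligned}
$$
The equality uses $\sum_ey_e=z^*$ and $2\sum_ez_{e-1}y_e=(z^*)^2-\sum_ey_e^2$. The last step uses (7).

Retired cubes have $(z^*)^2=a_i^2$. So level $i$ contributes at least
$$
\frac{N_ia_i^2}{\eta_i}(\pi_i-\epsilon^2)=n\gamma(\pi_i-\epsilon^2).
$$
As $L\epsilon\le1$, the second sum in (5) is at least $n\gamma(\sum_i\pi_i-\epsilon)$. The first sum is at least $\gamma Z$. Now apply (4) and (8). $\square$

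**Ages of cells.** Fix a round $t$. Let $s_i$ be the first round of the level-$i$ epoch containing $t$, and put $s_{-1}=t$. Then
$$
s_k\le\dots\le s_0\le s_{-1}.
$$
A cell has *age $i$* if its last write before round $t$ occurred in a round of $[s_i,s_{i-1})$. A cell has at most one age.

Call $(t,i)$ *heavy* if more than $2\epsilon^3M_i$ bits are written in the rounds $[s_{i-1},t)$. This never happens for $i=0$. For $i\ge1$ we have $BT_{i-1}/\epsilon\le2\epsilon^3M_i$. So if $(t,i)$ is heavy, more than $BT_{i-1}/\epsilon$ bits are written in the level-$(i-1)$ epoch containing $t$. There are at most $\epsilon n/T_{i-1}$ such epochs. Hence, for every outcome and every $i$,
$$
\#\{t:(t,i)\text{ is heavy}\}\le\epsilon n. \tag{9}
$$

**Lemma 4.** *Fix $t$ and $i$. With probability at most $(4p+4)\epsilon$, all of the following hold:*

- *$(t,i)$ is not heavy;*
- *the level-$i$ cube containing $x_t$ is active at the start of round $t$;*
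- *the prediction phase of round $t$ reads no cell of age $i$;*
- *$|F_t(x_t)-\hat d_t|\le\gamma$.*

*Proof.* Condition on everything before round $s_i$, and on any noise drawn in round $s_i$ at levels $l>i$. This fixes the memory at the start of round $s_i$ and the states of the level-$i$ cubes during the epoch. Since epochs are nested, it also fixes the coefficients of $F_t$ at all levels $l>i$. The current noise variables $\xi_Q$ of the active level-$i$ cubes remain independent and uniform.

A *message* consists of three items:

- a list of writes with at most $2\epsilon^3M_i$ bits;
- a content for the register;
- a multiple of $\gamma/L$ in $[-1,1]$ for each cube of each level $l<i$.

Since $\log(L/\gamma)=O(\log n)$, the logarithm of the number of messages is at most
$$
2\epsilon^3M_i+1+n^{1/7}+O(\log n)\sum_{l<i}N_l=O(\epsilon^3M_i).
$$
Here we used (6) and $M_i\ge n^{1/6}$. Thus there are at most $\exp(\epsilon^2N_i)$ messages.

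Each message $\mu$ defines a function $H_\mu(x)$, as follows. Apply its writes to the memory as it stood at the start of round $s_i$. With this memory and the given register, run the prediction phase of round $t$ on input $x$, taking the output to be $0$ if it is undefined. From the output subtract the values at $x$ of:

- the part of $F_t$ at levels $l>i$;
- the sum of $z_Q\phi_Q$ over level $i$;
- the sum of the bumps at levels $l<i$, with the coefficients listed in $\mu$.

The result is $H_\mu(x)$. Under our conditioning, $H_\mu$ is a fixed function for each fixed $\mu$.

For an active level-$i$ cube $Q$, let $Y_Q(\mu)$ be the fraction of its volume on which
$$
|H_\mu(x)-\xi_Q\phi_Q(x)|\le2\gamma. \tag{10}
$$
For a retired cube put $Y_Q(\mu)=0$. For fixed $\mu$, these $N_i$ variables are independent and lie in $[0,1]$.

We have $\phi\ge\epsilon^{3p}$ on $[2\epsilon,1-2\epsilon]^p$. So $\phi_Q\ge\epsilon^{3p}$ outside a fraction $4p\epsilon$ of $Q$. At a point with $\phi_Q(x)\ge\epsilon^{3p}$, condition (10) confines $\xi_Q$ to an interval of length at most $4\gamma\epsilon^{-3p}=4\epsilon\sigma$. Hence $\mathbb EY_Q(\mu)\le(4p+2)\epsilon$.

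By Hoeffding's inequality, the average of the $Y_Q(\mu)$ exceeds $(4p+3)\epsilon$ with probability at most $\exp(-2\epsilon^2N_i)$. By a union bound, outside an event of probability at most $\exp(-\epsilon^2N_i)\le\epsilon$,
$$
\frac1{N_i}\sum_QY_Q(\mu)\le(4p+3)\epsilon\qquad\text{for all messages }\mu. \tag{11}
$$

When $(t,i)$ is not heavy, define the true message $\mu^*$. It lists the writes of the rounds $[s_{i-1},t)$, the register at the start of round $t$, and the coefficients of $F_t$ at levels $l<i$, rounded to the nearest multiple of $\gamma/L$.

The memory built from $\mu^*$ agrees with the true memory at every cell that does not have age $i$. If the true prediction reads no cell of age $i$, induction on its reads shows that the simulation makes the same reads and outputs $\hat d_t$. Rounding changes the subtracted value by at most $\gamma$. So the four conditions of the lemma imply that $x_t$ lies in an active cube and satisfies (10) with $\mu=\mu^*$.

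Finally, $x_t$ is uniform and independent of all that precedes it, which includes the noise, the heaviness of $(t,i)$, and $\mu^*$. When (11) holds, the four conditions therefore have probability at most $(4p+3)\epsilon$ over $x_t$. Adding the failure probability $\epsilon$ proves the lemma. $\square$

**Completion of the proof.** At most $kn/(k+1)$ predictions read more than $k$ cells. So at least $n/L$ predictions read at most $k$ cells, and each of these misses some age $i\in\{0,\dots,k\}$. For such a round $t$ and age $i$, at least one of the following holds:

- the round is counted in $Z$;
- $x_t$ lies in a retired level-$i$ cube;
- $(t,i)$ is heavy;
- the event of Lemma 4 occurs.

Retirement is permanent and $x_t$ is uniform, so the second event has probability at most $\mathbb E\pi_i$. Sum over $t$ and $i$, using (9) and Lemma 4, to get
$$
\frac nL\ \le\ \mathbb EZ+n\sum_{i=0}^k\mathbb E\pi_i+(4p+5)L\epsilon n .
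$$
Since $L^2\epsilon\le1/\log n$, Lemma 3 gives, for large $n$,
$$
\mathbb ER_n\ \ge\ n\gamma\Big(\frac2L-(8p+10)L\epsilon-3\epsilon\Big)\ \ge\ \frac{n\gamma}{L}\ \ge\ \epsilon^{6p+11}\,n\,(nB)^{-\rho_k}.
$$
As $\epsilon^{6p+11}=(\log n)^{-18p-33}$, Theorem 1 follows. $\square$

**Remark 1.** In this construction the inputs are independent and uniform, and only the labels depend on the regressor. Requiring evenly spread inputs, as in Remark 2 of [1], does not remove the tradeoff.

### D. Proof of Theorem 2 and Construction of the Regressors

We use a chaining tree, as in [3]–[5], with affine models. The tree may skip depths and update in batches. Its coarsest layer is trained by the online Newton step [14], and the other layers by projected gradient descent [13].

Choose depths $j_1<\dots<j_m$ and batch sizes $b_1,\dots,b_m$. *Layer $l$* consists of the $K_l=2^{pj_l}$ cubes of side $h_l=2^{-j_l}$. We assume $K_m\le2^pn$ and $b_l\le2^pn$, so $m=O(\log n)$. Put $\beta_1=1$, and $\beta_l=p^2h_{l-1}^2$ for $l\ge2$.

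A cube $Q$ of layer $l$ has features $\psi_Q(x)=(1,(x-c_Q)/h_l)$ and a weight vector $v_Q\in V_l=[-\beta_l,\beta_l]^{p+1}$, initially zero. In round $t$ the regressor visits the cube containing $x_t$ in each layer and predicts
$$
\hat d_t=\sum_{Q\ni x_t}v_Q^{T}\psi_Q(x_t).
$$
The error $e_t=\hat d_t-d_t$ is bounded by a constant, since $\sum_l\beta_l\le1+2p^2$.

Each visited cube adds $e_t\psi_Q(x_t)$ to an accumulator $g_Q$. A visited cube of layer $1$ also adds $\psi_Q(x_t)\psi_Q(x_t)^T$ to a matrix $A_Q$, initially $I$. After every $b_l$ visits, a cube of layer $l$ performs the update
$$
v_Q\leftarrow
\begin{cases}
\Pi^{A_Q}_{V_1}\big(v_Q-2A_Q^{-1}g_Q\big),& l=1,\\[2pt]
\Pi^{I}_{V_l}\big(v_Q-\lambda_lg_Q\big),& l\ge2,
\end{cases}
$$
and resets $g_Q$ to zero. Here $\Pi^A$ is projection in the norm $\|v\|_A=(v^TAv)^{1/2}$. The step size $\lambda_l$ is a power of two within a factor $2$ of $\beta_l\sqrt{K_l/(nb_l)}$.

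To work in finite precision, let $\delta=2^{-\lceil2\log n\rceil}$. Round the data and every new weight toward zero to multiples of $\delta$. Rounding the data changes the regret by $O(n\delta)$, so we analyze the rounded data. All stored numbers are multiples of $\delta^3$ of size $O(n)$. Hence the record of a cube fits in one cell, and $O(n)$ cells suffice.

A projection is found exactly by solving a linear system of constant size for each of the $3^{p+1}$ faces of the box. So each visit takes $O(1)$ word operations.

**Lemma 5.** *On every sequence,*
$$
R_n\le C\Big(b_1K_1\log n+nK_1^{-q}+\sum_{l=2}^m\sqrt{n\,b_lK_lK_{l-1}^{-q}}+nK_m^{-q/2}\Big). \tag{12}
$$

*Proof.* Fix $f\in\mathcal F$. On each cube of layer $l$, let $f_l$ be the first order Taylor polynomial of $f$ at the lower corner. Put $f_0=0$. For $l\ge1$ we have $|f-f_l|\le p^2h_l^2/2$, and the first partial derivatives of $f-f_l$ are bounded by $ph_l$.

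It follows that on each cube $Q$ of layer $l$ we can write $f_l-f_{l-1}=u_Q^T\psi_Q$ with $u_Q\in V_l$. Replacing $f$ by $f_m$ changes its total loss by $O(nh_m^2)$, which is the last term of (12).

Let $D_{t,l}=(v_Q-u_Q)^T\psi_Q(x_t)$ for the layer-$l$ cube visited in round $t$, and let $D'_t=\sum_{l\ge2}D_{t,l}$. Since $(a+b)^2\ge a^2/2-b^2$,
$$
\begin{aligned}
e_t^2-\big(f_m(x_t)-d_t\big)^2&=2e_t(D_{t,1}+D_t')-(D_{t,1}+D_t')^2\\
&\le\tfrac12\big(4e_tD_{t,1}-D_{t,1}^2\big)+2e_tD_t'+(D_t')^2 .
\end{aligned}\tag{13}
$$
We have $|D_t'|=O(h_1^2)$, so the last terms sum to $O(nK_1^{-q})$. In the rest of the proof, treat unfinished batches as ending after round $n$.

Consider one batch of a layer-$1$ cube. Let $A_-$ and $A$ be its matrices before and after the batch, and let $v'$ be the new weight before rounding. Projection does not increase the distance to $u$, so
$$
\sum_{\text{batch}}\big(4e_tD_{t,1}-D_{t,1}^2\big)\le\|v-u\|_{A_-}^2-\|v'-u\|_A^2+4g^TA^{-1}g .
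$$
By the Cauchy–Schwarz inequality and $1-y\le-\ln y$,
$$
g^TA^{-1}g\le Cb_1\operatorname{tr}\big(I-A^{-1}A_-\big)\le Cb_1\ln\frac{\det A}{\det A_-}.
$$
Rounding changes $\|v'-u\|_A^2$ by $O(n\delta)=O(1/n)$, and the layer has at most $n$ batches. Telescoping in each cube gives
$$
\sum_t\big(4e_tD_{t,1}-D_{t,1}^2\big)\le Cb_1K_1\log n. \tag{14}
$$

For a batch in layer $l\ge2$, the same projection property gives
$$
\sum_{\text{batch}}e_tD_{t,l}\le\frac{\|v-u\|^2-\|v'-u\|^2}{2\lambda_l}+\frac{\lambda_l}2\|g\|^2 .
$$
Rounding adds $O(\beta_l\delta/\lambda_l)=O(1/n)$. Over all batches of the layer, $\sum\|g\|^2=O(nb_l)$. Therefore
$$
\sum_te_tD_{t,l}\le C\Big(\frac{K_l\beta_l^2}{\lambda_l}+\lambda_lnb_l+1\Big)=O\Big(\sqrt{n\,b_lK_lK_{l-1}^{-q}}+1\Big). \tag{15}
$$
Insert (14) and (15) into the sum of (13). The additive $O(m)$ is absorbed by the first term of (12). $\square$

**Proof of part (a).** Apply Lemma 1 with $W=n$. Use the depths $J_1,\dots,J_k$ with repetitions removed, and set every $b_l=1$. Each round reads and rewrites at most $k$ cells.

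By (1) and (3),
$$
M_1=nr,\qquad M_1^{-q}\le r,\qquad nM_iM_{i-1}^{-q}=(nr)^2,\qquad M_k^{-q/2}=r .
$$
There are $O(\log n)$ layers, so (12) is $O(nr\log n)$ with $r=n^{-\rho_k}$.

**Proof of part (b).** Let
$$
U=\min\Big\{\frac{B}{C\log^2n},\ n^{\rho_*/\rho_k-1}\Big\}\ge1,
$$
and apply Lemma 1 with $W=nU$. Use every depth from $J_0$ to $J_k$. Put the depths in $(J_{i-1},J_i]$ into *group $i$*, for $1\le i\le k$, and add $J_0$ to group $1$.

For each nonempty group $i$, keep a table with one cell for every cube of depth $J_i$. The cell stores the sum of the group's models on that cube. This sum is an affine function whose coefficients have $O(\log n)$ bits. A prediction now reads at most $k$ cells.

An update of a cube in layer $l$ of group $i$ affects $N_i/K_l$ table entries. Give that layer the batch size $b_l=\lceil N_i/(K_lU)\rceil$. Each layer then writes at most $U+1$ cells per round on average. The total is $O(U\log^2n)$ bits per round, which is at most $B$ when $C$ is large enough.

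For such a layer, $b_lK_l\le K_l+2^pM_i/U$. In particular,
$$
b_1K_1=O(M_0+M_1/U)=O(nr).
$$
For $l\ge2$ we have $K_l=2^pK_{l-1}$ and $M_{i-1}\le K_{l-1}\le M_k$. So (2) and (3) give
$$
n\,b_lK_lK_{l-1}^{-q}\le2^pn\big(K_{l-1}^{1-q}+M_iM_{i-1}^{-q}/U\big)\le2^{p+1}(nr)^2 .
$$
Also $K_1^{-q}\le r$ and $K_m^{-q/2}\le r$. Thus (12) is $O(nr\log n)$. Finally,
$$
r=(nU)^{-\rho_k}=O\big((nB)^{-\rho_k}\log^2n+n^{-\rho_*}\big).
$$
This proves Theorem 2. $\square$

**Remark 2.** Theorem 1 concerns guarantees that hold surely, as in [1]. It does not extend to expected regret on a sequence chosen independently of the regressor's coins. This follows from the usual device of sampling one term of a telescoping sum [15].

Take the layers of part (b) with $r=n^{-\rho_*}$, all $b_l=1$, and no tables. In each round visit only layer $1$ and a uniformly random layer $I_t\in\{2,\dots,m\}$, and multiply the output of the latter by $m-1$. The errors stay bounded because $m\beta_2=O(\sqrt r\log n)$.

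Compare the prediction with
$$
\tilde f_t=f_1(x_t)+(m-1)(f_{I_t}-f_{I_t-1})(x_t).
$$
Then (13) holds with $\tilde f_t$ in place of $f_m(x_t)$ and with $D_t'=(m-1)D_{t,I_t}$. Bounds (14) and (15) hold over the rounds in which each layer is visited. By (2), the excess loss over $\tilde f_t$ is $O(nr\log^2n)$. Since $\tilde f_t$ has mean $f_m(x_t)$ and variance $O(r\log^2n)$, two reads per round give $\mathbb ER_n=O(n^{1-\rho_*}\log^2n)$.

### E. Proof of Corollary 1

The difference $p_k-\lim_jp_j$ equals $p/G_k$ if $q\ge1$, and $pq^k/G_k$ if $q<1$. Hence
$$
\rho_*-\rho_k=
\begin{cases}
\Theta\big(2^{-k|\log q|}\big),&p\ne4,\\
\Theta(1/k),&p=4 .
\end{cases}\tag{16}
$$
Suppose a $(k,\log^\nu n)$-regressor has the stated regret. Theorem 1 gives $n^{\rho_*-\rho_k}\le(\log n)^{O(1)}$, that is, $\rho_*-\rho_k=O(\log\log n/\log n)$. By (16), $k$ satisfies the stated lower bounds.

Conversely, take the least $k$ with $n^{\rho_*-\rho_k}\le\sqrt{\log n}$. By (16) it has the stated size. Theorem 2(a) gives regret $O(n^{1-\rho_*}\log^{3/2}n)$. It takes $O(k)$ time and writes $O(k\log n)=o(\log^2n)$ bits per sample.

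Finally, a word RAM with amortized time $\tau\le\log n$ is a $(\lceil\tau\rceil,\log^{\nu+1}n)$-regressor. The lower bound on $k$, applied with $\nu+1$, is therefore a lower bound on $\lceil\tau\rceil$. $\square$

## V. Examples

The table gives the optimal regret exponent $1-\rho_k$ when polylogarithmically many bits are written per sample.

| $p$ | $k=1$ | $k=2$ | $k=3$ | unrestricted |
|---|---|---|---|---|
| 1 | 1/3 | 3/13 | 11/53 | 1/5 |
| 2 | 1/2 | 2/5 | 4/11 | 1/3 |
| 4 | 2/3 | 3/5 | 4/7 | 1/2 |
| 8 | 4/5 | 10/13 | 22/29 | 3/4 |

The column $k=1$ is $p/(p+2)$. So the rate obtained from the piecewise linear analysis of [1] is the optimal rate for a single read, and a second read already improves it by a power of $n$.

For $p=1$, the two-read regressor uses grids of about $n^{3/13}$ and $n^{5/13}$ intervals. For $p=4$, the exponent is $(k+1)/(2k+1)$. In that dimension, nearly minimax regret with $k$ reads requires writing $n^{1/(2k)}$ bits per sample, up to logarithms, and this many bits suffice.

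## VI. Concluding Remarks

We have determined, up to logarithmic factors, the best regret against twice differentiable functions for deterministic regressors with given numbers of reads and writes. A tree of affine models, the structure used in [1], is optimal among all data structures for this task once its layers are trained jointly and placed according to the recursion (3).

For $p\ne4$ the gaps between these depths change geometrically, so $\Theta(\log\log n)$ layers reach nearly minimax regret. For $p=4$ the depths are evenly spaced, and nearly logarithmic time is unavoidable. We have not optimized the powers of $\log n$ in the regret bounds, and their exact values remain open.
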